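\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Var}{\mathrm{Var}\,}

\begin{document}

\title{Continuous time mean-variance portfolio selection when gains are taxed and losses are carried forward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We solve the continuous time mean-variance problem for an investor who pays tax at rate $\alpha$ on marked-to-market gains in excess of the riskless return. Losses are not refunded, but are carried forward with interest. The market is Brownian, with a deterministic interest rate, bounded random coefficients and nondegenerate volatility. It may be incomplete, and may have convex cone constraints and a costly spread between long and short positions. Whenever a mean above the riskless one is attainable, the efficient strategy exists and is unique, and the frontier is a half-line in the plane of standard deviation and mean. Its slope and the efficient terminal wealth are obtained by solving a scalar equation between a martingale and a running maximum, and then optimizing over market prices of risk. For deterministic coefficients, the slope is given by the free boundary of a Stefan problem and the strategy has a feedback form. In that case a positive tax asymptotically multiplies the best Sharpe ratio by $1-\alpha$ when the integrated squared risk premium is large, and makes it exponentially small when that integral is small.

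\section{Introduction}

In the problem of Markowitz \cite{Ma}, an investor fixes the mean of terminal wealth and makes its variance as small as possible. For linear wealth equations in continuous time, the problem is solved by Riccati equations and their stochastic versions; see \cite{ZL}, \cite{LZ} and, for cone constraints, \cite{HZ}, \cite{CS}. Frictions make the wealth equation nonlinear. Ji \cite{Ji} treated smooth nonlinearities. Ji and Shi \cite{JS} found the efficient strategy and frontier when long and short positions earn different premia, and Ji, Jin and Shi \cite{JJS} allowed these premia to be random. Guan, Shi and Xu \cite{GSX} solved the case of different borrowing and saving rates.

Taxes are one of the motivations for this theory. However, the tax model of \cite{JS}, which goes back to El Karoui, Peng and Quenez \cite{EPQ}, only lowers the drift of a long position. It is a tax on expected gains. A tax on the gains that actually occur, with losses deductible only from later gains, is proportional to the running maximum of the gain process. The wealth equation is then path dependent and contains a singular term, and none of the results above applies.

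This tax rule is known in ruin theory from Albrecher and Hipp \cite{AH}, and it has the same form as a high-water mark fee. Jane\v{c}ek and S\^{\i}rbu \cite{JaS} solved the consumption problem of an investor who pays such a fee, for power utility, constant coefficients and an infinite horizon. Guasoni and Ob\l\'oj \cite{GO} solved the long-run problem of the manager who receives it. Other tax rules have been studied for utility maximization: Seifried \cite{Se} levies the tax only at the horizon, while \cite{BST} and \cite{DK} levy it when shares are sold. We know of no earlier solution of the mean-variance problem under a running maximum tax, even for constant coefficients.

We solve this problem in a market with random long and short premia as in \cite{JJS}, to which we add incompleteness and convex cone constraints. The interest rate is deterministic, only excess gains are taxed, and carried losses earn interest. We do not treat deferral of tax until sale. The role of the Riccati equation is taken by
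\[
Z_T=1-\Big[\Big((1-\alpha)D_T\max_{0\le t\le T}\frac{Z_t}{D_t}-1\Big)^{+}\Big]^2 ,
\]
where $D$ is the density process of a bounded market price of risk and the unknown $Z$ is a martingale. We prove that this equation has exactly one solution with finite moments, and we build an optimal portfolio from it. The supremum of $Z_0$ over the prices of risk compatible with the market determines the efficient frontier (Theorem \ref{main}). For deterministic coefficients the equation reduces to a one-phase Stefan problem (Theorem \ref{det}), and we find the exact asymptotics of the frontier for short and long horizons (Theorem \ref{asy}). In both limits they differ from those of the tax on expected gains.

Several tools are borrowed. Lemma \ref{fix} rests on the monotonicity of Skorokhod reflection, as used by Tanaka \cite{Ta}. Lemma \ref{sync} is a last passage construction of the kind studied by Az\'ema, Meyer and Yor \cite{AMY}. Auxiliary linear markets come from Cvitani\'c and Karatzas \cite{CK}. Our equation resembles the representation problem of Bank and El Karoui \cite{BE}, but here the represented process is itself the unknown.

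Section 2 sets up the model. Section 3 contains the theorems and their proofs, and Section 4 applies them to three examples.

\section{Formulation of the problem}

Let $W$ be an $n$-dimensional Brownian motion on $(\Omega,\F,P)$, with augmented natural filtration $\{\F_t\}_{0\le t\le T}$. Write $M^2(\R^k)$ for the Hilbert space of progressively measurable $\R^k$-valued processes with $\|z\|^2:=E\int_0^T|z_t|^2dt<\infty$. A prime denotes transposition. For a continuous process $G$ we put $\bar G_t:=\max_{s\le t}G_s$.

There is a bond with interest rate $r$, and there are $k\le n$ stocks with $k\times n$ volatility matrix $\sigma$. The vector $\pi_t$ of amounts held in the stocks must lie in a set $\Pi\subset\R^k$. Its expected excess return is
\[
h_t(\pi):=(\pi^+)'\mu^{\rm lo}_t-(\pi^-)'\mu^{\rm sh}_t ,
\]
where positive and negative parts are taken componentwise. The following assumption is in force throughout.

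\begin{assumption}\label{ass}
The rate $r$ is deterministic, measurable and bounded. The processes $\mu^{\rm lo},\mu^{\rm sh},\sigma$ are progressively measurable and bounded, $\mu^{\rm lo}\le\mu^{\rm sh}$ componentwise, and $\sigma\sigma'\ge\varepsilon I$ for some $\varepsilon>0$. The set $\Pi$ is a closed convex cone. The tax rate is $\alpha\in[0,1)$, and $\beta:=1-\alpha$.
\end{assumption}

\begin{definition}
A portfolio is admissible if it belongs to $M^2(\R^k)$ and takes values in $\Pi$.
\end{definition}

Let $L_t$ be the loss carried forward at time $t$, and let $U_t$ be the cumulated taxable gain. The wealth equation is
\begin{equation}\label{wealth}
\begin{cases}
dX_t=(r_tX_t+h_t(\pi_t))dt+\pi_t'\sigma_tdW_t-\alpha\,dU_t, & X_0=x_0,\\
dL_t=(r_tL_t-h_t(\pi_t))dt-\pi_t'\sigma_tdW_t+dU_t, & L_0=0.
\end{cases}
\end{equation}
Here $L\ge0$, and $U$ is continuous, nondecreasing, starts at $0$ and increases only when $L=0$. Thus tax is due only when all earlier losses have been recovered. Put
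\[
\hat x:=x_0e^{\int_0^Tr_udu},\qquad
G_t:=\int_0^te^{\int_s^Tr_udu}\big(h_s(\pi_s)ds+\pi_s'\sigma_sdW_s\big).
\]
By Skorokhod's lemma, the unique solution of (\ref{wealth}) satisfies
\begin{equation}\label{sol}
e^{\int_t^Tr_udu}X_t=\hat x+G_t-\alpha\bar G_t,\qquad e^{\int_t^Tr_udu}L_t=\bar G_t-G_t .
\end{equation}

For $K>\hat x$, the mean-variance problem is
\begin{equation}\label{mv}
\text{Minimize }\Var X_T\quad\text{over admissible $\pi$ with }EX_T=K.
\end{equation}
It is feasible if some admissible portfolio has $EX_T=K$. A minimizer $\pi^*$ is an efficient strategy, and its wealth is denoted by $X^*$. The pairs $(\Var X^*_T,K)$ form the efficient frontier.

Finally, let $\Theta$ be the set of bounded progressively measurable $\R^n$-valued processes $\theta$ such that, $dt\times dP$-a.e.,
\[
h_t(\pi)\le\pi'\sigma_t\theta_t\quad\text{for all }\pi\in\Pi .
\]
It contains $\sigma'(\sigma\sigma')^{-1}\mu^{\rm lo}$.

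\section{Main results}

\subsection{The auxiliary problem}

We first steer the after-tax gain as close as possible to $1$. Since several markets will be compared, we use a common notation for them.

A \emph{gain model} is a pair $(\cZ,f)$ with the following properties. The set $\cZ\subset M^2(\R^n)$ is a closed convex cone, stable under $z\mapsto z1_{[0,S]}$ for stopping times $S$. The function $f_t(\omega,z)$ is progressively measurable, and is concave, positively homogeneous and uniformly Lipschitz in $z\in\R^n$. Moreover $f_t(z)\le z'\theta^0_t$ for some progressively measurable $\theta^0$ bounded by a constant $c$. For $z\in\cZ$ define
\begin{gather*}
G_t:=\int_0^t\big(f_s(z_s)ds+z_s'dW_s\big),\qquad \Gamma^z:=G_T-\alpha\bar G_T,\\
J(z):=E\big[((1-\Gamma^z)^+)^2\big],\qquad v:=\inf_{z\in\cZ}J(z).
\end{gather*}
We call $v$ the value of the model. Since
\begin{equation}\label{min}
\Gamma^z=\min_{t\le T}\{\beta G_t+(G_T-G_t)\},
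\end{equation}
$\Gamma^z$ is concave and positively homogeneous in $z$, and nondecreasing in $f$. We shall also write
\begin{equation}\label{ml}
m:=1-\beta\bar G,\qquad \ell:=\bar G-G,\qquad\text{so that}\quad 1-\Gamma^z=m_T+\ell_T .
\end{equation}

For bounded progressively measurable $\theta$, put
\[
D^\theta_t:=\exp\Big(-\int_0^t\theta_s'dW_s-\frac12\int_0^t|\theta_s|^2ds\Big),\qquad
W^\theta_t:=W_t+\int_0^t\theta_sds,
\]
and $dQ^\theta:=D^\theta_TdP$. The maxima of $D^\theta$ and $1/D^\theta$ have moments of all orders. So a random variable has all moments under $P$ if and only if it has them under $Q^\theta$. By the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities, $\int z'dW^\theta$ is a $Q^\theta$-martingale for every $z\in M^2(\R^n)$.

\begin{lemma}\label{exist}
In every gain model, exactly one $z^*\in\cZ$ minimizes $E(1-\Gamma^z)^2$. It satisfies $\|z^*\|^2\le2\beta^{-2}e^{2c^2T}$, and $Y:=1-\Gamma^{z^*}$ satisfies
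\begin{equation}\label{foc}
Y\ge0,\qquad EY=EY^2=v,\qquad E[Y\Gamma^z]\le0\quad\text{for all }z\in\cZ .
\end{equation}
\end{lemma}

\pf Stopping $z$ when $G$ reaches $1/\beta$ makes $\Gamma^z=1$ on the event that this happens, and changes nothing elsewhere. So it increases neither $J(z)$ nor $E(1-\Gamma^z)^2$. For a stopped strategy, $g:=1/\beta-G$ is nonnegative and $\beta g_T\le1-\Gamma^z$. The drift of $g^2$ is $|z|^2-2gf(z)\ge\frac12|z|^2-2c^2g^2$. It\^o's formula for $e^{2c^2t}g_t^2$ therefore gives
\[
\|z\|^2\le2\beta^{-2}e^{2c^2T}J(z).
\]
The functional $J$ is convex and continuous, hence weakly lower semicontinuous, and $J(0)=1$. So $J$ has a minimizer $z^*$, which we may take to be stopped. It obeys the stated bound, $Y\ge0$ and $EY^2=v$.

We have $\Gamma^{z^*+\epsilon z}\ge\Gamma^{z^*}+\epsilon\Gamma^z$ for $\epsilon>0$, so $E(Y-\epsilon\Gamma^z)^2\ge EY^2$. This gives $E[Y\Gamma^z]\le0$. Varying the scale of $z^*$ gives $E[Y\Gamma^{z^*}]=0$, and (\ref{foc}) follows. Consequently
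\[
E(1-\Gamma^z-Y)^2\le E(1-\Gamma^z)^2-v\quad\text{for all }z\in\cZ .
\]
Thus the minimizers of $E(1-\Gamma^z)^2$ are the $z$ with $\Gamma^z=1-Y$.

Let $z$ be such a minimizer. Its stopped version is one too. So on the event that $G$ reaches $1/\beta$ we have $\Gamma^z=1$, and hence $G_T=1+\alpha\bar G_T\ge1/\beta$. As $G$ is a $Q^{\theta^0}$-supermartingale, it is constant after reaching $1/\beta$. Therefore $0\le\bar G_T\le1/\beta$.

Let $G^1,G^2$ be the gains of two minimizers. Then $G^1_T-G^2_T=\alpha(\bar G^1_T-\bar G^2_T)$ is bounded. Since $f$ is Lipschitz, $G^1-G^2=\int(z^1-z^2)'dW^\theta$ for some bounded $\theta$. This is a $Q^\theta$-martingale, so
\[
\big\|\max_t|G^1_t-G^2_t|\big\|_\infty\le\|G^1_T-G^2_T\|_\infty\le\alpha\big\|\max_t|G^1_t-G^2_t|\big\|_\infty .
\]
These norms are finite, so they vanish and $z^1=z^2$. \epf

\subsection{The solution in a linear market}

Fix a bounded progressively measurable $\theta$, and write $D=D^\theta$, $Q=Q^\theta$. The \emph{linear model} $\theta$ is the gain model with $\cZ=M^2(\R^n)$ and $f_t(z)=z'\theta_t$. Put
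\[
\psi(y):=1-((\beta y-1)^+)^2,\qquad y\in\R .
\]

\begin{lemma}\label{fix}
There is exactly one $P$-martingale $Z=Z^\theta$ with moments of all orders such that
\begin{equation}\label{eq}
Z_T=\psi\Big(D_T\max_{t\le T}\frac{Z_t}{D_t}\Big).
\end{equation}
\end{lemma}

\pf Identify $\xi\in L^2(\F_T,Q)$ with the continuous martingale $\xi_t=E^Q[\xi|\F_t]$. In terms of the $Q$-martingale $\xi=Z/D$, equation (\ref{eq}) reads $\xi_T=\varphi(\bar\xi_T)$, where $\varphi(\lambda):=\psi(D_T\lambda)/D_T$. This random function is continuous and nonincreasing.

For $\xi^1,\xi^2\in L^2(\F_T,Q)$, let $\rho^i:=\bar\xi^i-\xi^i$. Then $\rho^i\ge0$, $\rho^i_0=0$ and $\rho^id\bar\xi^i=0$. Hence $(\rho^1-\rho^2)\,d(\bar\xi^1-\bar\xi^2)\le0$, and It\^o's formula for $(\rho^1-\rho^2)^2$ yields
\begin{equation}\label{nonexp}
E^Q(\rho^1_T-\rho^2_T)^2\le E^Q(\xi^1_T-\xi^2_T)^2 .
\end{equation}
Equivalently, $E^Q(\bar\xi^1_T-\bar\xi^2_T)^2\le2E^Q[(\bar\xi^1_T-\bar\xi^2_T)(\xi^1_T-\xi^2_T)]$. For two solutions the right side is nonpositive. So $\bar\xi^1_T=\bar\xi^2_T$, and then $\xi^1_T=\xi^2_T$. This proves uniqueness.

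The map $\lambda\mapsto\lambda-\varphi(\lambda)$ is an increasing bijection of $\R$. Define $\kappa$ by $\kappa(\lambda-\varphi(\lambda))=\varphi(\lambda)$. Then $\kappa$ is $1$-Lipschitz and $\kappa(\rho)=\varphi(\rho+\kappa(\rho))$. By (\ref{nonexp}), the map
\[
\mathcal T\xi:=\kappa(\bar\xi_T-\xi_T)
\]
is nonexpansive in $L^2(Q)$, and its fixed points solve $\xi_T=\varphi(\bar\xi_T)$.

The process $V:=1/D$ is a $Q$-martingale. Consider the nonempty, closed, bounded and convex set
\[
\mathcal K:=\{\xi:\ \varphi(\bar V_T)\le\xi_T\le V_T\},
\]
and let $\xi\in\mathcal K$. Since $\varphi\le V_T$, we have $\mathcal T\xi\le V_T$. On the event $\{\mathcal T\xi<\varphi(\bar V_T)\}$ we have $\bar\xi_T-\xi_T+\mathcal T\xi<\bar\xi_T\le\bar V_T$. Applying $\varphi$ gives $\mathcal T\xi\ge\varphi(\bar V_T)$ there, so the event is null. Thus $\mathcal T$ maps $\mathcal K$ into itself.

A nonexpansive self-map of a nonempty closed bounded convex subset of a Hilbert space has a fixed point \cite{Br}. All elements of $\mathcal K$ have moments of all orders, so existence follows. \epf

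With this solution, define
\[
\zeta:=Z/D,\qquad H:=\{(t,\omega):\zeta_t=\bar\zeta_t\},\qquad\chi:=(\beta D_T\bar\zeta_T-1)^+ .
\]
The optimal investor will pay tax only at times in $H$, and will carry no loss at those times. The next lemma provides a process with this behaviour.

\begin{lemma}\label{sync}
The process $q_t:=E^Q[\chi1_{\{\bar\zeta_t=\bar\zeta_T\}}|\F_t]$ has a version $q=N+A$, where $N$ is a $Q$-martingale and $A$ is adapted and nondecreasing. Both are continuous, start at $0$ and have moments of all orders. Moreover $q_T=\chi$, $q=0$ on $H$, and $dA$ is carried by $H$.
\end{lemma}

\pf We claim that for every stopping time $S\le T$,
\begin{equation}\label{avoid}
\chi=0\quad\text{a.s. on }\{\zeta_S=\bar\zeta_T\}.
\end{equation}
Let $S_1:=\inf\{t\ge S:\zeta_t>\zeta_S\}\wedge T$. Then $\zeta_{S_1}\le\zeta_S$ and both have the same $Q$-mean, so they are equal. On $\{\zeta_S=\bar\zeta_T\}$ we have $S_1=T$, and hence $\bar\zeta_T=\zeta_T$. There $\beta D_T\bar\zeta_T=\beta Z_T\le1$, which proves (\ref{avoid}).

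Let $\gamma$ be the first time at which $\zeta$ equals $\bar\zeta_T$. Take for $q$ and $A$ the optional and the dual optional projection under $Q$ of the increasing process $\chi1_{\{\gamma\le t\}}$. By \cite[Chapter VI]{DM}, $N:=q-A$ is a martingale and $\|A_T\|_{L^j(Q)}\le j\|\chi\|_{L^j(Q)}$ for $j\ge1$. The martingale $N$ is continuous because the filtration is Brownian.

The jump of $A$ at a stopping time $S$ is $E^Q[\chi1_{\{\gamma=S\}}|\F_S]$, which vanishes by (\ref{avoid}). So $A$ is continuous and $A_0=0$. The optional set $H$ contains the graph of $\gamma$, so it carries $dA$. On $\{\zeta_S=\bar\zeta_S\}$ we have $q_S=E^Q[\chi1_{\{\zeta_S=\bar\zeta_T\}}|\F_S]=0$. By the optional section theorem, $q=0$ on $H$. In particular $N_0=q_0=0$. \epf

By martingale representation, we may define $z^\theta$ and $Y^\theta$ through
\begin{equation}\label{opt}
(z^\theta_t)'dW^\theta_t=-e^{-\beta A_t}dN_t,\qquad
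Y^\theta:=e^{-\beta A_T}\max\{1,\beta D_T\bar\zeta_T\}.
\end{equation}
Since $\langle N\rangle_T$ has moments of all orders, $z^\theta\in M^2(\R^n)$.

\begin{theorem}\label{lin}
The linear model $\theta$ has value $Z^\theta_0\in(0,1]$. Its minimizer in Lemma \ref{exist} is $z^\theta$, and $1-\Gamma^{z^\theta}=Y^\theta$.
\end{theorem}

\pf Take any $z\in M^2(\R^n)$. With $m,\ell$ as in (\ref{ml}), put
\[
R:=\zeta(m^+)^2+2\beta\bar\zeta m^+\ell .
\]
Since $\ell\,d\bar G=0$, It\^o's formula gives
\begin{equation}\label{dR}
dR=2\beta m^+\big[\ell\,d\bar\zeta+(\bar\zeta-\zeta)\,d\bar G\big]+(m^+)^2d\zeta-2\beta\bar\zeta m^+z'dW^\theta .
\end{equation}
The first term is nonnegative. The two stochastic integrals are $Q$-martingales, because $m^+\le1$ and $\max_t|\zeta_t|$ has moments of all orders. Hence $E[D_TR_T]\ge R_0=Z_0$.

Put $y:=\beta D_T\bar\zeta_T$, so that $\chi=(y-1)^+$ and $Z_T=1-\chi^2$. If $m_T\le0$, then $R_T=0$. If $m_T>0$, then
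\begin{equation}\label{sq}
(m_T+\ell_T)^2-D_TR_T=(\ell_T-\chi m_T)^2+2(1-y)^+m_T\ell_T\ge0 .
\end{equation}
Therefore $J(z)\ge E[D_TR_T]\ge Z_0$.

Now let $z=z^\theta$. By Lemma \ref{sync}, $q\,dA=0$, and integration by parts gives
\[
G=\beta^{-1}(1-e^{-\beta A})-e^{-\beta A}q .
\]
The process $q$ is nonnegative, and vanishes at $0$ and on the support of $dA$. So $\bar G=\beta^{-1}(1-e^{-\beta A})$, that is,
\begin{equation}\label{mq}
m=e^{-\beta A},\qquad\ell=mq .
\end{equation}
Both $d\bar\zeta$ and $d\bar G$ are carried by $H$, where $\ell=\bar\zeta-\zeta=0$. Thus the first term in (\ref{dR}) vanishes. So does (\ref{sq}), because $\ell_T=\chi m_T$ and $\chi(1-y)^+=0$. Hence $1-\Gamma^z=m_T(1+\chi)=Y^\theta>0$ and $E(Y^\theta)^2=Z_0$. Finally, $Z_0\le1$ because $\psi\le1$. \epf

\subsection{The efficient strategy and the efficient frontier}

We next show that an unconstrained nonlinear model has the same value as one of the linear models that dominate it.

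\begin{lemma}\label{minimax}
Let $(M^2(\R^n),f)$ be a gain model with value $v$. There is a bounded progressively measurable $\theta$ such that $Z^\theta_0=v$ and, $dt\times dP$-a.e., $f_t(z)\le z'\theta_t$ for all $z$.
\end{lemma}

\pf Take $Y$ from Lemma \ref{exist} and put $Y_t:=E[Y|\F_t]$. Let $\cS$ be the set of pairs $(y,\nu)\in M^2(\R)\times M^2(\R^n)$ in which $y$ has a representative satisfying
\[
y_t=C_t+\int_0^t\nu_s'dW_s,\qquad\beta Y_t\le y_t\le Y_t\quad(0\le t\le T),
\]
with $C$ adapted, right-continuous and nondecreasing.

The set $\cS$ is convex. Since $y\ge0$, It\^o's formula for $y^2$ gives $\|\nu\|^2\le E\max_tY_t^2$. So $\cS$ is bounded, and $C_T\in L^2$. It is also closed. Indeed, a convergent sequence has a subsequence along which the processes $C$ converge a.e. Their limit agrees a.e. with an adapted right-continuous nondecreasing process on $[0,T)$, which we extend to $T$ by its left limit, and the bounds on $y$ persist. Thus $\cS$ is weakly compact.

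Let $(y,\nu)\in\cS$ and $G=\int_0^\cdot(a\,dt+z'dW)$, with $a\in M^2(\R)$ and $z\in M^2(\R^n)$. Integration by parts gives
\begin{align}
E[y_TG_T]&=E\int_0^T(y_ta_t+\nu_t'z_t)dt+E\int_0^TG_tdC_t,\label{ip1}\\
E[y_T\bar G_T]&=E\int_0^Ty_td\bar G_t+E\int_0^T\bar G_tdC_t.\label{ip2}
\end{align}

Define $\Psi(z;y,\nu):=E\int_0^T(y_tf_t(z_t)+\nu_t'z_t)dt$. Given $z$, let $\gamma$ be the first time at which its gain $G$ equals $\bar G_T$. Let $y$ be the optional projection of $Y(\beta+\alpha1_{\{\gamma\le t\}})$, and let $C$ be the dual optional projection of the same process. Then $y-C$ is a square integrable martingale starting at $0$, so we obtain a pair in $\cS$. It has $y_T=Y$ and $E\int_0^TG\,dC=\alpha E[Y\bar G_T]$. By (\ref{ip1}) and (\ref{foc}),
\[
\Psi(z;y,\nu)=E[Y\Gamma^z]\le0 .
\]

The function $\Psi$ is concave and continuous in $z$, and linear and weakly continuous in $(y,\nu)$. As $\cS$ is convex and weakly compact, the minimax theorem \cite{Si} gives $\min_{\cS}\sup_z\Psi=\sup_z\min_{\cS}\Psi\le0$. So a single pair $(y,\nu)\in\cS$ satisfies, a.e.,
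\[
y_tf_t(z)+\nu_t'z\le0\quad\text{for all }z\in\R^n .
\]
In particular $|\nu|$ is at most $y$ times the Lipschitz constant of $f$. Put $\theta:=-\nu/y$ where $y>0$, and $\theta:=\theta^0$ elsewhere. Then $\theta$ is bounded, $\nu=-y\theta$ and $f(z)\le z'\theta$. By (\ref{min}), $Z_0^\theta\le v$.

Conversely, let $G$, $\ell$ and $\Gamma$ belong to any strategy in the linear model $\theta$. The first integral in (\ref{ip1}) then vanishes. Subtracting (\ref{ip1}) from (\ref{ip2}) gives $E[y_T\ell_T]\ge E\int_0^Ty\,d\bar G$. Since $\Gamma=\beta\bar G_T-\ell_T$,
\[
E[Y\Gamma]\le E[\beta Y\bar G_T-y_T\ell_T]\le E\int_0^T(\beta Y_t-y_t)\,d\bar G_t\le0 .
\]
Hence $E(1-\Gamma)^2\ge2E[Y(1-\Gamma)]-EY^2\ge v$, and $Z^\theta_0\ge v$. \epf

We can now solve (\ref{mv}). Recall that $Z^\theta$ solves (\ref{eq}), and that $z^\theta,Y^\theta$ are given by (\ref{opt}).

\begin{theorem}\label{main}
Under Assumption \ref{ass}, let
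\[
p:=\sup_{\theta\in\Theta}Z_0^\theta\in(0,1].
\]
If $p=1$, problem (\ref{mv}) is infeasible for every $K>\hat x$. If $p<1$, the following hold for every $K>\hat x$, with $d^*:=(K-p\hat x)/(1-p)$.
\begin{enumerate}
\item[(i)] There is exactly one efficient strategy, and the efficient frontier is
\[
\Var X^*_T=\frac p{1-p}(K-\hat x)^2 .
\]
\item[(ii)] The efficient terminal wealth is $X_T^*=d^*-(d^*-\hat x)Y$, where $Y$ is the $L^2$ limit of $Y^\theta$ along any maximizing sequence. More precisely,
\[
E(Y-Y^\theta)^2\le p-Z_0^\theta\quad\text{for all }\theta\in\Theta .
\]
\item[(iii)] If $\theta$ attains the supremum, then $Y=Y^\theta$ and
\[
\pi_t^*=(d^*-\hat x)e^{-\int_t^Tr_udu}(\sigma_t\sigma_t')^{-1}\sigma_tz^\theta_t .
\]
Such a $\theta$ exists if $k=n$ and $\Pi=\R^n$.
\end{enumerate}
\end{theorem}

\pf Let $\theta^0:=\sigma'(\sigma\sigma')^{-1}\mu^{\rm lo}$. Choose an integer $c$ such that $|\theta^0|\le c$ and $|h_t(\pi)-h_t(\tilde\pi)|\le c|\sigma_t'(\pi-\tilde\pi)|$. For integers $j\ge c$, put
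\[
f^j_t(z):=\sup_{\pi\in\Pi}\{h_t(\pi)-j|z-\sigma_t'\pi|\}.
\]
These functions are concave, positively homogeneous, $j$-Lipschitz and nonincreasing in $j$. They satisfy
\begin{equation}\label{fj}
f_t^j(\sigma_t'\pi)=h_t(\pi)\ \ (\pi\in\Pi),\qquad
f^j_t(z)\le z'\theta^0_t-(j-c)\,\mathrm{dist}(z,\sigma_t'\Pi).
\end{equation}
Let $\cZ:=\{\sigma'\pi:\pi\text{ admissible}\}$. By (\ref{sol}), the substitution $z_t=e^{\int_t^Tr_udu}\sigma_t'\pi_t$ gives $X_T=\hat x+\Gamma^z$ in the gain model $(\cZ,f^c)$. Let $v,z^*,Y$ refer to this model.

\emph{Step 1: $v=p$.} By (\ref{min}), $Z^\theta_0\le v$ for all $\theta\in\Theta$, so $p\le v$.

Let $J^j,v_j,z^j$ be the cost, value and minimizer of $(M^2(\R^n),f^j)$. By Lemma \ref{minimax} and (\ref{fj}), $v_j=Z_0^\theta$ for some $\theta\in\Theta$. So $v_j\le p$. The bound in Lemma \ref{exist} does not depend on $j$, so a subsequence of $(z^j)$ converges weakly to some $z$. For $j\ge i$ we have $J^i(z^j)\le J^j(z^j)\le p$. Weak lower semicontinuity gives $J^i(z)\le p\le1$ for every $i\ge c$.

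It follows that in model $i$ the after-tax gain of $z$ has nonnegative mean. Hence $E\int_0^Tf^i_t(z_t)dt\ge0$. Letting $i\to\infty$ in (\ref{fj}) shows that $z\in\cZ$. Then $v\le J^c(z)\le p$.

\emph{Step 2: the frontier.} If $p=1$, then (\ref{foc}) gives $Y=1$ and $E\Gamma^z\le0$ on $\cZ$. So (\ref{mv}) is infeasible.

Let $p<1$ and $\delta:=d^*-\hat x=(K-\hat x)/(1-p)$. By homogeneity, the feasible strategies are the $\delta z$ with $z\in\cZ$ and $E\Gamma^z=1-p$. By (\ref{foc}), $\delta z^*$ is one of them. For each of them,
\[
\Var X_T=\delta^2\big(E(1-\Gamma^z)^2-p^2\big)\ge\delta^2p(1-p),
\]
with equality exactly when $z=z^*$. This proves (i) and the formula for $X^*_T$.

\emph{Step 3: identification.} Let $\theta\in\Theta$, and let $\Gamma$ be the after-tax gain of $z^*$ in the linear model $\theta$. Then $\Gamma\ge1-Y$. By Theorem \ref{lin} and (\ref{foc}) for that model,
\[
E[Y^\theta(1-Y)]\le E[Y^\theta\Gamma]\le0 .
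\]
So $E[Y^\theta Y]\ge EY^\theta=E(Y^\theta)^2=Z_0^\theta$, which gives the inequality in (ii).

If $Z^\theta_0=p$, then $Y=Y^\theta$ and both inequalities in the last display are equalities. As $Y^\theta>0$, we get $\Gamma=1-Y^\theta$. Uniqueness in the linear model gives $z^*=z^\theta$. Finally, if $k=n$ and $\Pi=\R^n$, then $\cZ=M^2(\R^n)$, and Lemma \ref{minimax} provides a maximizer. \epf

\subsection{Deterministic coefficients}

Let $B$ be a scalar Brownian motion and $\cE_s:=e^{B_s-s/2}$. Consider the equation
\begin{equation}\label{b}
b(s)=E\psi(\cM_s),\qquad\cM_s:=\max_{u\le s}b(u)\cE_u,\qquad s\ge0 .
\end{equation}
Its only parameter is the tax rate. Given a solution $b$, define for $y>0$
\[
w(s,y):=E\big[\cE_s(\beta y\cE_s-1)^+1_{\{y\cE_s\ge\cM_s\}}\big].
\]
When $\mu^{\rm lo},\mu^{\rm sh},\sigma$ are deterministic, we put
\[
\hat\pi_t:=\mathop{\rm argmax}_{\pi\in\Pi}\Big\{h_t(\pi)-\frac12|\sigma_t'\pi|^2\Big\},\qquad
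\hat\theta_t:=\sigma_t'\hat\pi_t,\qquad\tau_t:=\int_t^T|\hat\theta_u|^2du .
\]

\begin{theorem}\label{det}
(i) Equation (\ref{b}) has exactly one continuous solution. It is nonincreasing, $b(0)=1$, and $0<b(s)<1$ for $s>0$.

(ii) We have $w(0,y)=(\beta y-1)^+$, and $w=0$ for $y\le b(s)$. The function $w$ is smooth on $\mathcal O:=\{s>0,\ y>b(s)\}$. For $s>0$, $w(s,\cdot)$ is an increasing bijection from $[b(s),\infty)$ onto $[0,\infty)$. In the sense of distributions on $(0,\infty)^2$,
\begin{equation}\label{stefan}
\partial_s\Big(w+\frac1{2\beta}1_{\{y>b(s)\}}\Big)=\frac12\partial_y\big(y^2\partial_yw\big).
\end{equation}

(iii) Let Assumption \ref{ass} hold with deterministic coefficients, and let $\tau_0>0$. Then $p=b(\tau_0)$, so that the efficient frontier is
\[
\Var X_T^*=\frac{b(\tau_0)}{1-b(\tau_0)}(K-\hat x)^2 .
\]
With $D=D^{\hat\theta}$ and $L^*$ the loss carried forward under $\pi^*$, put
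\[
\eta_t:=D_t\max_{u\le t}\frac{b(\tau_u)}{D_u},\qquad
\Delta_t:=d^*e^{-\int_t^Tr_udu}-X^*_t-L^*_t .
\]
Then $\Delta>0$, and the following holds $dt\times dP$-a.e. Where $\hat\pi_t=0$, we have $\pi_t^*=0$. Elsewhere $(\tau_t,\eta_t)\in\mathcal O$ and
\begin{equation}\label{feedback}
\pi^*_t=\Delta_t\,\eta_t\,w_y(\tau_t,\eta_t)\,\hat\pi_t,\qquad w(\tau_t,\eta_t)=L^*_t/\Delta_t .
\end{equation}
\end{theorem}

\pf \emph{Step 1: existence of $b$.} Fix $s_0>0$. The continuous nonincreasing functions $b:[0,s_0]\to[0,1]$ form a closed convex set in the uniform norm. The map $b\mapsto(E\psi(\cM_\cdot))^+$ sends this set continuously into itself. Its image is equicontinuous, since
\[
0\le\cM_{s+\epsilon}-\cM_s\le\max_{s\le u\le s+\epsilon}|\cE_u-\cE_s| .
\]
Schauder's theorem gives a fixed point $b$, and $b(0)=1$. If $b$ has a first zero $s_1$, then $E\psi(\cM_{s_1})=0$ by continuity, and $\cM$ is constant after $s_1$. So in every case $b$ solves (\ref{b}) on $[0,s_0]$.

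\emph{Step 2: from $b$ to $Z$.} Let $b$ be any continuous solution on $[0,s_0]$. The function
\[
F(s,y):=E\psi\big(\max\{y\cE_s,\cM_s\}\big)
\]
is continuous. It satisfies $F(s,y)\le b(s)$, with equality for $y\le b(s)$.

Let $\theta$ be deterministic and bounded, and in this step write $D=D^\theta$ and $\tau_t=\int_t^T|\theta_u|^2du$. Assume $\tau_0\le s_0$. Put $\Lambda_t:=\max_{u\le t}b(\tau_u)/D_u$ and $\eta:=D\Lambda$. The process $(D_T/D_u)_{t\le u\le T}$ is independent of $\F_t$ and has the law of $(\cE_{\tau_u})_{t\le u\le T}$. Therefore
\[
Z_t:=E[\psi(D_T\Lambda_T)|\F_t]=F(\tau_t,\eta_t),
\]
simultaneously for all $t$ by continuity. Hence $Z_t/D_t\le b(\tau_t)/D_t\le\Lambda_t$, and the first inequality is an equality whenever the second is. It follows that $\max_{u\le t}Z_u/D_u=\Lambda_t$. So $Z$ solves (\ref{eq}), and Lemma \ref{fix} gives $Z=Z^\theta$. Using the same independence to compute $q$, we obtain
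\begin{equation}\label{markov}
Z^\theta_0=b(\tau_0),\qquad H=\{\eta_t=b(\tau_t)\},\qquad q_t=w(\tau_t,\eta_t).
\end{equation}

Apply this with $n=1$, $\theta\equiv1$ and $T=s$. It shows that $b(s)$ is uniquely determined and positive, and that $w(s,b(s))=q_0=0$. The solutions on bounded intervals thus fit together. For $s>0$ the variable $\cM_s\ge b(s)\cE_s$ is unbounded, so $b(s)<1$. This proves (i).

\emph{Step 3: the Stefan problem.} Reversing time in $B$ gives
\[
F(s,y)=E\psi\Big(\cE_s\max\Big\{y,\ \max_{u\le s}\frac{b(s-u)}{\cE_u}\Big\}\Big).
\]
By the Markov property, $F(s-u,y\cE_u)$ is a martingale in $u$ until $(s-u,y\cE_u)$ leaves $\mathcal O$. On each closed rectangle in $\mathcal O$, the continuous function $F$ therefore equals the solution of $F_s=\frac12y^2F_{yy}$ with the same values on the parabolic boundary. So $F$ is smooth and solves this equation in $\mathcal O$.

By dominated convergence, the right derivative of $F$ in $y$ is $-2\beta w$. Hence $w$ is smooth in $\mathcal O$. By its definition, $w(s,\cdot)$ is nonnegative, nondecreasing, right-continuous and unbounded, and it vanishes at $b(s)$ by Step 2. For $(s,y)\in\mathcal O$, the event $\{y\cE_s\ge\cM_s,\ \beta y\cE_s>1\}$ has positive probability, because Wiener measure has full support. So $w(s,\cdot)$ is strictly increasing beyond $b(s)$, and it is the stated bijection. These facts also show that $w(s,\cdot)$ is locally absolutely continuous, and that $w_y\ge0$ is locally integrable on $(0,\infty)^2$.

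The function $y-F$ is positive exactly where $y>b(s)$. For $\epsilon>0$ we thus have $\partial_s(y-F-\epsilon)^+=\beta y^2w_y1_{\{y-F>\epsilon\}}$. Letting $\epsilon\downarrow0$ gives the first of the identities
\[
\partial_s(y-F)^+=\beta y^2w_y,\qquad\partial_y(y-F)^+=1_{\{y>b(s)\}}+2\beta w ,
\]
and the second follows from $F_y=-2\beta w$. Equating the mixed derivatives yields (\ref{stefan}).

\emph{Step 4: the strategy.} The maximizer $\hat\pi_t$ is unique, bounded and measurable. Varying its scale gives $h_t(\hat\pi_t)=|\hat\theta_t|^2$. Comparing it with $\hat\pi_t+\epsilon\pi$ and using the superadditivity of $h_t$ gives $h_t(\pi)\le\pi'\sigma_t\hat\theta_t$ for $\pi\in\Pi$. So $\hat\theta\in\Theta$.

Apply (\ref{markov}) with $\theta=\hat\theta$. While $(\tau_t,\eta_t)\in\mathcal O$, the process $\Lambda$ is locally constant and $d\eta=-\eta\hat\theta'dW$. It\^o's formula and (\ref{opt}) then give
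\[
z^{\hat\theta}_t=e^{-\beta A_t}\eta_tw_y(\tau_t,\eta_t)\,\hat\theta_t .
\]
On $H$, the continuous semimartingales $q$ and $\log\eta-\log b(\tau)$ vanish. By the occupation time formula, $z^{\hat\theta}=\hat\theta=0$ a.e. on $H$. The same is true where $\tau_t=0$, since $q$ is constant there.

So $z^{\hat\theta}=\lambda\sigma'\hat\pi$ for a nonnegative process $\lambda$. We have $\lambda\hat\pi\in\Pi$ and $h(\lambda\hat\pi)=(z^{\hat\theta})'\hat\theta$. Thus $z^{\hat\theta}$ is available in the original market, with the same gain as in the linear model. As $p$ is the value of the original model, $p\le Z^{\hat\theta}_0$. So $\hat\theta$ attains the supremum in Theorem \ref{main}. By (\ref{sol}) and (\ref{mq}),
\[
\Delta_t=(d^*-\hat x)e^{-\int_t^Tr_udu}e^{-\beta A_t},\qquad L_t^*=\Delta_tq_t .
\]
Theorem \ref{main}(iii) now gives (\ref{feedback}). \epf

\begin{remark}
The second relation in (\ref{feedback}) determines $\eta_t$ from $(t,X^*_t,L^*_t)$, so the first is a feedback formula. The tax changes the size of the risky position, but its composition $\hat\pi_t$ is the same as without tax. Equation (\ref{stefan}) is the weak form of the one-phase Stefan problem
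\[
w_s=\tfrac12(y^2w_y)_y\ \text{ in }\mathcal O,\qquad w(s,b(s))=0,\qquad\frac{db}{ds}=-\beta b(s)^2w_y(s,b(s)+).
\]
We neither prove nor use the last condition in the pointwise sense.
\end{remark}

In the setting of Theorem \ref{det}(iii), the best Sharpe ratio $(K-\hat x)/(\Var X_T^*)^{1/2}$ equals $\mathrm{SR}(\tau_0)$, where $\mathrm{SR}(s):=(1/b(s)-1)^{1/2}$.

\begin{theorem}\label{asy}
Let $0<\alpha<1$ and $a:=\log(1/\beta)$. Then
\begin{align*}
\mathrm{SR}(s)&\sim\beta e^{s/2}&&\text{as }s\to\infty,\\
\mathrm{SR}(s)^2&\sim\sqrt{8\beta/\pi}\;a^{-3}s^{5/2}e^{-a^2/(2s)}&&\text{as }s\downarrow0 .
\end{align*}
\end{theorem}

\pf By (\ref{markov}), $b(s)$ is the value of the linear model with $n=1$, $\theta\equiv1$ and $T=s$. The $Q$-martingale $G_t=(1-e^{-t}D_t)/\beta$ is a gain process of this model. It satisfies $\bar G\le1/\beta$, so $0\le1-\Gamma\le e^{-s}D_s/\beta$. Hence $b(s)\le\beta^{-2}e^{-s}$.

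For the lower bound, let $\Xi:=\beta$ on $\{W_s<-3s/2\}$ and $\Xi:=1$ elsewhere. Every strategy has $\Gamma\le\min\{G_s,\beta G_s\}$. So $\Xi\Gamma\le\beta G_s$ and $E^Q[\Xi\Gamma]\le0$. For the optimal strategy, the Cauchy--Schwarz inequality gives
\[
(E^Q\Xi)^2\le\big(E[D_s\Xi(1-\Gamma)]\big)^2\le b(s)\,E[D_s^2\Xi^2].
\]
The variable $W_s$ is normal with variance $s$, and has mean $-s$ under $Q$ and mean $-2s$ under $e^{-s}D_s^2\,dP$. So $E^Q\Xi\to1$ and $e^{-s}E[D_s^2\Xi^2]\to\beta^2$. Thus $b(s)\sim\beta^{-2}e^{-s}$, which is the first assertion.

For $x>0$, let $I(s,x):=E[((e^{-x}\bar{\cE}_s-1)^+)^2]$. Since $b(s)\bar{\cE}_s\le\cM_s\le\bar{\cE}_s$,
\begin{equation}\label{sand}
I(s,a-\log b(s))\le1-b(s)\le I(s,a).
\end{equation}
Let $\Phi$ be the standard normal distribution function. The law of the maximum of Brownian motion with drift gives
\begin{align*}
P(\bar{\cE}_s>e^x)&=\Phi\Big(-\frac x{\sqrt s}-\frac{\sqrt s}2\Big)+e^{-x}\Phi\Big(-\frac x{\sqrt s}+\frac{\sqrt s}2\Big)\\
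&\sim\sqrt{2s/\pi}\;x^{-1}e^{-x/2-x^2/(2s)}
\end{align*}
as $s\downarrow0$, uniformly for $x$ bounded away from $0$. Insert this into
\[
I(s,x)=\int_0^\infty2e^u(e^u-1)P(\bar{\cE}_s>e^{x+u})\,du
\]
and rescale $u$ by $s$. Dominated convergence gives
\[
I(s,x)\sim\sqrt{8/\pi}\;x^{-3}s^{5/2}e^{-x/2-x^2/(2s)},
\]
locally uniformly in $x>0$. The upper bound in (\ref{sand}) now shows that $\log b(s)=o(s)$. So the two bounds in (\ref{sand}) are asymptotically equal, and the second assertion follows. \epf

\section{Three examples}

The first two examples relate the theorems to the models of \cite{JS}. The third shows an effect that needs random coefficients.

\begin{example}
Different returns for long and short positions.

\normalfont Let $k=n=1$ and $\Pi=\R$. Take deterministic coefficients with $\sigma>0$ and $0\le\mu^{\rm lo}\le\mu^{\rm sh}$, where $\mu^{\rm lo}$ is not a.e. zero. As observed in \cite{JS}, this covers the models of Jouini and Kallal \cite{JK} and of Cuoco and Cvitani\'c \cite{CC}. Here
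\[
\hat\pi_t=\mu^{\rm lo}_t/\sigma_t^2,\qquad\tau_0=\int_0^T(\mu_t^{\rm lo}/\sigma_t)^2dt .
\]
By Theorem \ref{det}, the efficient strategy never sells short, and the frontier does not depend on $\mu^{\rm sh}$, whatever the tax rate.

For $\alpha=0$, the value of the linear model is $b(s)=e^{-s}$; see \cite{ZL}. After time reversal, optional stopping of the martingale $\cE_u(y\cE_ue^{s-u}-1)$ at its first zero gives $w(s,y)=(ye^s-1)^+$. Then (\ref{feedback}) becomes
\[
\pi^*_t=\big(d^*e^{-\int_t^Tr_udu}-X_t^*\big)\hat\pi_t ,
\]
which is the strategy found in \cite{JS}.
\end{example}

\begin{example}
A tax on expected gains compared with a tax on actual gains.

\normalfont In the previous example, let $\mu^{\rm lo}=\mu^{\rm sh}$, $\alpha>0$ and $s=\tau_0$. The tax model of \cite[Example 4.3]{JS} multiplies the long premium by $\beta$, so its best Sharpe ratio is $(e^{\beta^2s}-1)^{1/2}$. With Theorem \ref{asy} we obtain the following leading terms.
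\[
\begin{array}{l|c|c}
 & s\downarrow0 & s\to\infty\\ \hline
\text{no tax} & \sqrt s & e^{s/2}\\
\text{tax on expected gains} & \beta\sqrt s & e^{\beta^2s/2}\\
\text{tax on actual gains} & (8\beta/\pi)^{1/4}a^{-3/2}s^{5/4}e^{-a^2/(4s)} & \beta e^{s/2}
\end{array}
\]
The tax on expected gains costs a factor $\beta$ at short horizons and an exponential factor at long ones. For the tax in (\ref{wealth}), the two effects are reversed.
\end{example}

\begin{example}
The critical tax rate.

\normalfont Let $k=n$, $\Pi=\R^n$ and $\mu^{\rm lo}=\mu^{\rm sh}=\sigma\theta$, with $\theta$ random. Then $\Theta=\{\theta\}$, and $V=1/D^\theta$ is the discounted growth optimal portfolio of the untaxed market. Since $Z^\theta\le1$, we have $p=1$ exactly when the constant $1$ solves (\ref{eq}). This means that $V_T\ge\beta\bar V_T$ a.s. By Theorem \ref{main}, some portfolio has a higher expected after-tax wealth than the bond if and only if
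\[
\alpha<\mathop{\rm ess\,sup}\big(1-V_T/\bar V_T\big).
\]
So the critical tax rate is the largest possible terminal relative drawdown of the growth optimal portfolio.

For instance, let $n=1$. Let $\theta=1$ until $V$ first falls to $80\%$ of its running maximum, and $\theta=0$ afterwards. Then (\ref{mv}) is feasible for every $K>\hat x$ when $\alpha<0.2$, and for none when $\alpha\ge0.2$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AH} H. Albrecher and C. Hipp, Lundberg's risk process with tax, Bl\"atter der DGVFM 28 (2007), 13--28.

\bibitem{AMY} J. Az\'ema, P.-A. Meyer and M. Yor, Martingales relatives, S\'eminaire de Probabilit\'es XXVI, Lecture Notes in Math. 1526, Springer, 1992, 307--321.

\bibitem{BE} P. Bank and N. El Karoui, A stochastic representation theorem with applications to optimization and obstacle problems, Ann. Probab. 32 (2004), 1030--1067.

\bibitem{BST} I. Ben Tahar, H. M. Soner and N. Touzi, The dynamic programming equation for the problem of optimal investment under capital gains taxes, SIAM J. Control Optim. 46 (2007), 1779--1801.

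\bibitem{Br} F. E. Browder, Fixed-point theorems for noncompact mappings in Hilbert space, Proc. Nat. Acad. Sci. USA 53 (1965), 1272--1276.

\bibitem{CC} D. Cuoco and J. Cvitani\'c, Optimal consumption choices for a `large' investor, J. Econom. Dynam. Control 22 (1998), 401--436.

\bibitem{CK} J. Cvitani\'c and I. Karatzas, Convex duality in constrained portfolio optimization, Ann. Appl. Probab. 2 (1992), 767--818.

\bibitem{CS} C. Czichowsky and M. Schweizer, Cone-constrained continuous-time Markowitz problems, Ann. Appl. Probab. 23 (2013), 764--810.

\bibitem{DM} C. Dellacherie and P.-A. Meyer, Probabilities and Potential B, North-Holland, 1982.

\bibitem{DK} A. Dimitrov and C. K\"uhn, Optimal investment under capital gains taxes, arXiv:2602.15177.

\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, A dynamic maximum principle for the optimization of recursive utilities under constraints, Ann. Appl. Probab. 11 (2001), 664--693.

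\bibitem{GSX} C. Guan, X. Shi and Z. Q. Xu, Continuous-time Markowitz's mean-variance model under different borrowing and saving rates, arXiv:2201.00914.

\bibitem{GO} P. Guasoni and J. Ob\l\'oj, The incentives of hedge fund fees and high-water marks, Math. Finance 26 (2016), 269--295.

\bibitem{HZ} Y. Hu and X. Y. Zhou, Constrained stochastic LQ control with random coefficients, and application to portfolio selection, SIAM J. Control Optim. 44 (2005), 444--466.

\bibitem{JaS} K. Jane\v{c}ek and M. S\^{\i}rbu, Optimal investment with high-watermark performance fee, SIAM J. Control Optim. 50 (2012), 790--819.

\bibitem{Ji} S. Ji, Dual method for continuous-time Markowitz's problems with nonlinear wealth equations, J. Math. Anal. Appl. 366 (2010), 90--100.

\bibitem{JJS} S. Ji, H. Jin and X. Shi, Continuous time mean-variance portfolio selection with nonlinear wealth equations and random coefficients, arXiv:1705.06141.

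\bibitem{JS} S. Ji and X. Shi, Explicit solutions for continuous time mean-variance portfolio selection with nonlinear wealth equations, arXiv preprint, June 2016.

\bibitem{JK} E. Jouini and H. Kallal, Arbitrage in securities markets with short-sales constraints, Math. Finance 5 (1995), 197--232.

\bibitem{LZ} A. E. B. Lim and X. Y. Zhou, Mean-variance portfolio selection with random parameters in a complete market, Math. Oper. Res. 27 (2002), 101--120.

\bibitem{Ma} H. Markowitz, Portfolio selection, J. Finance 7 (1952), 77--91.

\bibitem{Se} F. T. Seifried, Optimal investment with deferred capital gains taxes, Math. Methods Oper. Res. 71 (2010), 181--199.

\bibitem{Si} M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958), 171--176.

\bibitem{Ta} H. Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, Hiroshima Math. J. 9 (1979), 163--177.

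\bibitem{ZL} X. Y. Zhou and D. Li, Continuous-time mean-variance portfolio selection: a stochastic LQ framework, Appl. Math. Optim. 42 (2000), 19--33.

\end{thebibliography}

\end{document}
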